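# Mean-to-Tail Bounds for the Kalman Covariance Under Intermittent Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust belief roadmap of Bopardikar, Englot and Speranzon scores a path by the expected maximum eigenvalue of the error covariance. Most analyses of intermittent sensing control instead the maximum eigenvalue of the expected covariance. We ask how large the first quantity can be when the second is at most $\mu$ along the path. The sensors are independent over time and otherwise arbitrary.

For process noise covariance $bI$ and nonexpanding dynamics in dimension $n$, the worst case is $(1+o(1))\,b\ln n/\ln(1+b/\mu)$. If the transition matrices may have squared norm up to $a>1$, it is $n^{\beta+o(1)}$, where $\beta=\ln a/\ln(a+b/\mu)$. Both results follow from a tail bound with the optimal decay rate, valid in every dimension. For dynamics of polynomial growth, such as a linearized Dubins vehicle, with process noise bounded above and below, the tail is stretched exponential. For a random walk with identically distributed sensing, we obtain a semidefinite bound that does not depend on the conditioning of the process noise.

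## I. Introduction

A vehicle that localizes from beacons or visual features cannot know, when it plans a path, which measurements will arrive. Its error covariance $P_t$ is therefore a random matrix. A planner can readily bound the mean of this matrix. However, the vehicle drives the path once, and its safety depends on the longest axis of the covariance ellipsoid in that run. The direction of this axis is also random, so averaging the matrices can hide it.

Bopardikar, Englot and Speranzon [1] accordingly plan with $\mathbb E[\bar\lambda(P_t)]$, where $\bar\lambda$ denotes the maximum eigenvalue. Their choice raises a question: *how much does the order of $\mathbb E$ and $\bar\lambda$ matter?* For a general random positive semidefinite $n\times n$ matrix with $\mathbb E[P]\preceq\mu I$, one can say only that

$$\mathbb E[\bar\lambda(P)]\le n\mu,\qquad \Pr\{\bar\lambda(P)\ge x\}\le n\mu/x. \tag{1}$$

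This paper makes two contributions. The first is to show that Kalman covariances obey much stronger inequalities. Suppose that sensing is independent over time, the transition matrices are bounded, the process noise is bounded above and below, and the mean bound holds along the path. Then the tail of $\bar\lambda(P_t)$ is exponential for nonexpanding dynamics, stretched exponential under polynomial growth, and at worst a power law of exponent greater than one in general. We find the optimal power-law exponent and, for constant isotropic process noise, the optimal exponential rate. The second contribution is a planning recursion that credits rank-deficient sensors and, through these results, still controls the metric of [1].

The belief roadmap [3] propagates a deterministic covariance over a graph. Its robust version [1], [2] propagates a scalar bound driven by the minimum eigenvalue of the information received at each step. The bound of [1] gives no credit to a step at which that information is singular. Matrix bounds on the mean, which go back to Sinopoli *et al.* [4], avoid this difficulty but do not address the tail.

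The closest results on tails and higher moments start from a model of the sensing process. Mo and Sinopoli [5] find the power-law exponent for non-degenerate time-invariant systems with packet losses. Kar and Moura [6] study rare events as the loss probability vanishes, and Pezzutto *et al.* [7] study heavy tails of the estimation error. Guo [8] bounds moments for a random walk under a conditional excitation hypothesis. Calle and Bopardikar [9] prove semidefinite concentration for a randomly drawn sensor set, assuming that each sensor's information is at most a fixed multiple of the mean information. Our bounds start from the mean covariance and need no separate observability, excitation or signal-to-noise hypothesis. To our knowledge, the resulting extremal problem has not been studied.

Several ingredients of the proofs are classical. A bounded covariance and nondegenerate process noise make the closed-loop transition matrices square summable [10], and uniform summability implies exponential decay [11]. Comparison with a propagated smoother is standard, see [12], as is the Frobenius-norm recursion for independent matrix products [13]. The difficulty here is that the filter's closed-loop matrices are dependent over time and need not obey the open-loop norm bound. We transfer their summability to independent matrices that do obey it, and preserve the decay rate by using windows of variable length.

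Section II states the problems, and Section III gives the bounds. Section IV applies them to planning, Section V contains examples, and Section VI concludes. The proofs are in the Appendix.

## II. Problem Formulation

As in [1], we linearize about a nominal path and study the covariance recursion

$$P_t=\big((F_tP_{t-1}F_t'+Q_t)^{-1}+M_t\big)^{-1},\qquad t=1,\dots,T, \tag{2}$$

in dimension $n$. The matrices $F_t$, $Q_t$ and $P_0\succeq0$ are deterministic. In [1], the information matrix is $M_t=\sum_{j=1}^m\gamma_{j,t}H_{j,t}'R_{j,t}^{-1}H_{j,t}$, with Bernoulli detection variables $\gamma_{j,t}$. We allow any random $M_t\succeq0$. We write $\underline\lambda$ for the minimum eigenvalue, $\|\cdot\|$ for the spectral norm, and $x_+=\max\{x,0\}$.

**Assumption II.1 (Dynamics).** There are $a\ge1$ and $0<b_0\le b$ such that $\|F_t\|^2\le a$ and $b_0I\preceq Q_t\preceq bI$ for all $t$.

**Assumption II.2 (Independence).** The matrices $M_1,\dots,M_T$ are independent.

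Their distributions may vary along the path, and the sensors within a time step may be dependent.

**Assumption II.3 (Mean accuracy).** There is $\mu>0$ such that $\mathbb E[P_t]\preceq\mu I$ for $0\le t\le T$.

**Problem II.1.** Determine the best tail bound on $\bar\lambda(P_T)$ implied by these assumptions.

**Problem II.2.** For fixed $a,b_0,b,\mu$, determine the growth in $n$ of

$$\Lambda_n:=\sup\mathbb E[\bar\lambda(P_T)],$$

where the supremum is over all horizons and all $n$-dimensional systems satisfying the assumptions.

## III. Analytical Bounds on Performance

Define

$$s_N:=b\sum_{j=0}^{N-1}a^j,\qquad q:=\frac{\mu}{a\mu+b_0}.$$

The number $s_N$ is the largest variance that process noise can add during $N$ steps without measurements. A scalar system with $F_t^2=a$, $Q_t=b_0$ and a noiseless sensor has steady-state mean variance $\mu$ exactly when its misdetection probability is $q$.

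### A. Bound along an arbitrary path

Call a triple $(R,K,\rho)$, with integer $R\ge1$, $K>0$ and $0<\rho\le1$, *admissible* if

$$\sum_{r=1}^R\rho^r\ \ge\ \frac{a\mu}{b_0}+\frac{2R(\mu+s_R)}{K}. \tag{3}$$

**Theorem III.1 (Explicit bound).** *Under Assumptions II.1–II.3, for every admissible triple and every integer $N\ge1$,*

$$\mathbb E\big[(\bar\lambda(P_T)-x)_+\big]\le n\mu\rho^N,\qquad\text{where } x=\Big(\sqrt{s_{N+R}}+\sqrt{Ka^{N+R}}\Big)^2.$$

The proof is in Appendix A. One choice of the triple gives absolute constants.

**Corollary III.1.** *Under Assumptions II.1–II.3 with $a=1$, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\bar\lambda(P_T)\le\frac b{b_0}(\mu+b_0)\Big(6\ln\frac n\delta+82\Big).$$

Letting the triple depend on $N$ gives our main result. Set

$$g(N):=\begin{cases}(N\ln(N+1))^{2/3},&a=1,\\ \ln(N+1),&a>1.\end{cases}$$

**Theorem III.2 (Decay rate).** *Under Assumptions II.1–II.3, there is $C$, depending only on $a,b_0,b,\mu$, such that for all integers $N\ge1$,*

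$$\mathbb E\big[(\bar\lambda(P_T)-s_N)_+\big]\le n\mu\,(aq)^Ne^{Cg(N)}, \tag{4}$$

$$\Pr\{\bar\lambda(P_T)\ge s_N\}\le n\,q^Ne^{Cg(N)}. \tag{5}$$

*Conversely, for every $n$ and $T\ge N$, the supremum over the systems satisfying the assumptions obeys*

$$\sup\Pr\Big\{\bar\lambda(P_T)\ge\frac{b_0}bs_N\Big\}\ge1-(1-q^N)^n\ge\tfrac12\min\{1,nq^N\}. \tag{6}$$

Since $g(N)=o(N)$, the base $q$ is optimal when $b_0=b$. For $a>1$ it is optimal for all $b_0\le b$, because the factor $b_0/b$ shifts $N$ by a bounded amount. The systems giving (6) consist of $n$ uncoupled coordinates, each with one accurate intermittent sensor. Thus, in these cases, no coupling or time variation of the sensors produces a slower decay rate.

**Corollary III.2 (Order of expectation and maximum).** *Fix $a,b_0,b,\mu$, and let $n\to\infty$.*

*(i) If $a=1$, then*

$$\frac{b_0\ln n}{\ln(1+b_0/\mu)}-b_0\ \le\ \Lambda_n\ \le\ \frac{b\ln n}{\ln(1+b_0/\mu)}+O\big((\ln n\,\ln\ln n)^{2/3}\big).$$

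*In particular, $\Lambda_n\sim b\ln n/\ln(1+b/\mu)$ when $b_0=b$.*

*(ii) If $a>1$, there are $c,C>0$ such that, for large $n$,*

$$c\,n^\beta\le\Lambda_n\le n^\beta(\ln n)^C,\qquad\beta=\frac{\ln a}{\ln(a+b_0/\mu)}<1.$$

Theorem III.2 and both corollaries are proved in Appendix B.

**Remark III.1.** The proof of Theorem III.1 uses the mean bound only at times $t\ge T-N-R$. It also applies to sensing that is dependent over time, if Assumptions II.2 and II.3 are replaced by the almost sure bounds $\mathbb E[P_t\mid M_{t+1},\dots,M_T]\preceq\mu I$.

### B. Bound under polynomial growth

For a Dubins vehicle with planar position and heading as its state, $F_t=I+u_te_3'$, where $u_t\perp e_3$ is the displacement rotated by a right angle. Hence $\|F_t\|>1$ whenever the vehicle moves, and Theorem III.2 gives only a power law. However, with step length at most $\Delta$, a product of $r$ such matrices has norm at most $1+r\Delta$. The next result covers this case with $d=2$.

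**Theorem III.3 (Polynomial growth).** *In addition to Assumptions II.1–II.3, suppose that for some $d\ge0$,*

$$\|F_tF_{t-1}\cdots F_{t-r+1}\|^2\le a\,r^d\qquad(1\le r\le t\le T).$$

*Then there are $c,C>0$, depending only on $a,d,b_0,b,\mu$, such that for all $x>0$,*

$$\Pr\{\bar\lambda(P_T)\ge x\}\le Cn\exp\big(-c\,x^{1/(d+1)}\big),\qquad \mathbb E[\bar\lambda(P_T)]\le C(\ln 2n)^{d+1}.$$

The proof is in Appendix C. Section V shows that both exponents are optimal for $d=2$.

### C. Bound under identically distributed sensing

The preceding bounds deteriorate as $b_0\to0$, and Section V shows that they must. For a random walk with a fixed sensing distribution, this dependence disappears and the whole ellipsoid is controlled. Let $\Pi_t:=F_tP_{t-1}F_t'+Q_t\succeq P_t$ be the predicted covariance.

**Theorem III.4 (Semidefinite bound).** *Let $F_t=\alpha I$ with $|\alpha|\le1$, let $Q_t=Q\succ0$, and let the $M_t$ be independent and identically distributed. Suppose that $\mathbb E[\Pi_t]\preceq\Sigma$ for $1\le t\le T$. Then, for every invertible $B$ and integer $k\ge1$,*

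$$\mathbb E\operatorname{tr}\big[(B\Pi_TB')^k\big]\le k^k\operatorname{tr}\big[(B\Sigma B')^k\big]. \tag{7}$$

*Consequently, for $\delta\in(0,1)$,*

$$\Pr\big\{\Pi_T\preceq e\lceil\ln(n/\delta)\rceil\,\Sigma\big\}\ge1-\delta,$$

*and $\mathbb E[\bar\lambda(\Pi_T)]\le e\lceil\ln n\rceil\,\bar\lambda(\Sigma)$ for $n\ge2$. If $P_0=0$, one may take $\Sigma=\mathbb E[\Pi_T]$. The factor $e\lceil\ln n\rceil$ cannot be replaced by one smaller than $\ln n$.*

The proof is in Appendix D.

## IV. Application to Path Planning Missions

With $a$ a bound on the squared spectral norm, the recursion of [1, Theorem III.3] reads

$$\ell_t=\mathbb E\Big[\bar\lambda\Big(\big((a\ell_{t-1}+b)^{-1}I+M_t\big)^{-1}\Big)\Big].$$

Section III allows a planner to exchange the two outer operations and propagate

$$\mu_t=\bar\lambda\Big(\mathbb E\Big[\big((a\mu_{t-1}+b)^{-1}I+M_t\big)^{-1}\Big]\Big), \tag{8}$$

with $\mu_0=\ell_0=\bar\lambda(P_0)$. The following lemma is the concavity argument of [4], and is proved in Appendix E.

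**Lemma IV.1.** *Under Assumptions II.1 and II.2, $\mathbb E[P_t]\preceq\mu_tI$ and $\mu_t\le\ell_t$ for all $t$.*

Fix a threshold $\mu>0$ with $\mu\ge\mu_0$. For a roadmap edge $(i,l)$, let $\xi_{il}(z)$ be the result of running (8) along the edge from the value $z$. Set $\xi_{il}(z)=\infty$ if any value along the edge exceeds $\mu$.

**Algorithm 1 (Search with at most $J$ edges).**

1. Set $z_0(\text{start})=\mu_0$, and $z_0=\infty$ at the other nodes.
2. For $j=1,\dots,J$ and each node $l$, set $z_j(l)=\min_{(i,l)}\xi_{il}(z_{j-1}(i))$ and store a minimizing edge.
3. Return the walk attaining $\min_jz_j(\text{goal})$, if this value is finite.

Each $\xi_{il}$ is nondecreasing. By induction, $z_j(l)$ is therefore the least terminal value among $j$-edge walks to $l$ on which (8) stays at most $\mu$. If Assumptions II.1 and II.2 hold on the returned walk, then so does Assumption II.3, and the upper bounds of Section III-A apply. For a walk of $T$ time steps, a union bound gives

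$$\Pr\Big\{\max_{1\le t\le T}\bar\lambda(P_t)\ge s_N\Big\}\le Tn\,q^Ne^{Cg(N)}.$$

The algorithm optimizes the bound (8), and need not optimize the true covariance. As in [1], direct evaluation with $m$ Bernoulli sensors takes $2^m$ terms per step.

## V. Examples

*Rank-deficient sensors.* Let $F_t=I$, $Q_t=bI$ and $P_0=0$. Each coordinate has a sensor of noise variance $\sigma^2$, which detects independently with probability $p\in(0,1)$. The matrix $M_t$ is nonsingular with probability $p^n$, so $\ell_t\ge(1-p^n)(\ell_{t-1}+b)$. On the other hand, induction gives $\mu_t\le\mu:=b(1-p)/p+\sigma^2$. For long paths, the bounds on $\mathbb E[\bar\lambda(P_T)]$ compare as follows.

| Method | Value of the bound |
|---|---|
| Recursion of [1] | at least $b(p^{-n}-1)$ |
| Mean bound and (1) | $n\mu$ |
| Mean bound and Corollary III.2 | $(1+o(1))\,b\ln n/\ln(1+b/\mu)$ |

By (13) in Appendix B, the last coefficient of $\ln n$ becomes exact as $\sigma\to0$.

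*Double integrators.* Take $n/2$ uncoupled blocks with $F=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $Q=I$ and $P_0=0$, so that $\|F^r\|^2\le r^2+2\le3r^2$ for $r\ge1$. At each step, each block independently receives information $I$ or $0$ with equal probabilities. After a run of exactly $r$ misses, its covariance is at most $(r^2+2)(r+1)I$. The mean covariance is therefore bounded uniformly in $n$ and $t$.

After $N$ misses, which have probability $2^{-N}$, the position variance is at least $\sum_{r<N}r^2\ge(N-1)^3/3$. Hence the tail exponent $1/3$ in Theorem III.3 is optimal. Taking $T\ge N=\lfloor\log_2(n/2)\rfloor$ shows that the order $(\ln n)^3$ is attained as well.

*Degenerate process noise.* Let the state be $(u_t,z)$, with $F_t=I$, $Q_t=\operatorname{diag}(1,0)$ and $P_0=\operatorname{diag}(0,1)$. A reliable sensor measures $u_t-tz$ with unit noise variance. At $t=1$ only, a second sensor measures $z$ with variance $T^{-2}$, and it misses with probability $1/T$.

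If the second sensor detects, the error variance of $u_t$ is at most $2$. In all cases that variance is at most $T$, and the error variance of $z$ is at most $1$. Thus $\mathbb E[P_t]\preceq4I$. After a miss, the posterior precision of $(z,u_1,\dots,u_T)$ is the quadratic form

$$z^2+\sum_t(u_t-u_{t-1})^2+\sum_t(u_t-tz)^2.$$

It equals $T+1$ at $z=1$, $u_t=t$. By the Cauchy–Schwarz inequality, the posterior variance of $u_T$ is at least $T^2/(T+1)$. Therefore $\Pr\{\bar\lambda(P_T)\ge T/2\}\ge1/T$, and without a lower bound on $Q_t$, the tail in (1) has the right order.

## VI. Conclusion and Future Directions

Under independent sensing, bounded dynamics and process noise bounded above and below, a bound on the mean covariance along a path controls the tail of the maximum eigenvalue. For constant isotropic process noise, uncoupled coordinates with accurate intermittent sensors give the slowest decay rate. A planner can thus work with the mean and still certify the metric of [1].

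Three questions remain open. The first is whether the factor $e^{Cg(N)}$ in Theorem III.2 can be replaced by a constant. The second is the leading constant in Corollary III.2(i) when $b_0<b$. The third is whether the factor $e$ in Theorem III.4 can be reduced to $1+o(1)$ as $n\to\infty$.

## Appendix

### A. Proof of Theorem III.1

For a fixed realization of the $M_t$, recursion (2) gives the Kalman error covariance of

$$x_t=F_tx_{t-1}+w_t,\qquad y_t=M_t^{1/2}x_t+v_t.$$

Here $x_0$, the $w_t$ and the $v_t$ are independent centered Gaussian vectors with covariances $P_0$, $Q_t$ and $I$. Every linear estimator of $x_t$ from $y_1,\dots,y_t$ has error covariance at least $P_t$. Below, $\operatorname{Cov}$ is taken over the Gaussian variables with the $M_t$ fixed, and $\mathbb E$ is taken over the $M_t$.

Consider a window $(t-r,t]$ and stack its measurements in a vector $Y$. Then

$$x_t=\Psi x_{t-r}+\omega,\qquad Y=Ox_{t-r}+\nu,$$

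where $\Psi=F_t\cdots F_{t-r+1}$, and $\omega,\nu$ are linear in the noises of the window. We have $\|\Psi\|^2\le a^r$, $\operatorname{Cov}\omega\preceq s_rI$ and $\Gamma:=\operatorname{Cov}\nu\succeq I$.

A *window estimator* is a rule $\hat x_t=Z\hat x_{t-r}+BY$ with $Z+BO=\Psi$. Equivalently, it is a linear rule that is exact whenever its input $\hat x_{t-r}$ is exact and the noises of the window vanish. Each Kalman step is a window estimator, and so is a composition of window estimators on adjacent windows. The error $e=x-\hat x$ obeys

$$e_t=Ze_{t-r}+\eta,\qquad\eta=\omega-B\nu.$$

We call $Z$ the *transition* and $\eta$ the *noise* of the estimator.

For $K>0$, set

$$G=O'\Gamma^{-1}O,\qquad S=(I+KG)^{-1},\qquad A=A_{t,r}=\Psi S,\qquad B_*=KAO'\Gamma^{-1}.$$

Since $A+B_*O=\Psi S(I+KG)=\Psi$, the pair $(A,B_*)$ is a window estimator, which we call *damped*. It depends only on the matrices $M_\tau$ in its window.

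**Lemma A.1.** *The damped estimator satisfies*

$$\|A\|^2\le a^r,\qquad\operatorname{Cov}(B_*\nu)\preceq K(a^rI-AA'). \tag{9}$$

*Moreover, for every estimator on the same window, with transition $Z$ and noise $\eta$,*

$$AA'\preceq ZZ'+\frac2K(\operatorname{Cov}\eta+\operatorname{Cov}\omega). \tag{10}$$

*Proof.* We have $0\preceq S\preceq I$ and $KSGS=S-S^2$. Hence $\|A\|\le\|\Psi\|$ and

$$B_*\Gamma B_*'=K\Psi(S-S^2)\Psi'\preceq K(\Psi\Psi'-AA'),$$

which proves (9).

For another estimator, write $B=B_*+D$, so that $Z=A-DO$. Since $B_*\Gamma=KAO'$, the cross terms cancel in

$$KZZ'+B\Gamma B'=KAA'+B_*\Gamma B_*'+D(KOO'+\Gamma)D'\succeq KAA'.$$

Finally, $B\Gamma B'=\operatorname{Cov}(\omega-\eta)\preceq2\operatorname{Cov}\omega+2\operatorname{Cov}\eta$. ∎

A *chain* ending at $t$ is a composition of damped estimators, with a common $K$, on adjacent windows. Number the windows backward from $t$, with lengths $r_1,\dots,r_k$ and transitions $A_1,\dots,A_k$. Put $L_j=r_1+\dots+r_j$ and $\Phi_j=A_1\cdots A_j$, with $L_0=0$ and $\Phi_0=I$. The chain has transition $\Phi_k$ and noise

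$$\eta=\sum_{j=1}^k\Phi_{j-1}(\omega_j-B_{*,j}\nu_j). \tag{11}$$

**Lemma A.2.** *For every realization, a chain of total length $L$ satisfies $\operatorname{Cov}\eta\preceq(\sqrt{s_L}+\sqrt{Ka^L})^2I$.*

*Proof.* Noises of different windows are independent. By (9),

$$\operatorname{Cov}\sum_j\Phi_{j-1}\omega_j\preceq\sum_ja^{L_{j-1}}s_{r_j}I=s_LI.$$

Let $E_j=a^{-L_j}\Phi_j\Phi_j'$. By (9), $I=E_0\succeq E_1\succeq\dots\succeq E_k\succeq0$, and

$$\operatorname{Cov}\sum_j\Phi_{j-1}B_{*,j}\nu_j\preceq K\sum_ja^{L_j}(E_{j-1}-E_j)\preceq Ka^LI.$$

The last step uses $a\ge1$ and telescoping. The triangle inequality for standard deviations, applied in each direction, completes the proof. ∎

The next lemma uses the lower bound on the process noise.

**Lemma A.3.** *For every realization and every $t\ge R$,*

$$\sum_{r=1}^RA_{t,r}A_{t,r}'\preceq\frac a{b_0}P_t+\frac{2R}K(P_t+s_RI).$$

*Proof.* Let $J_\tau$ be the Kalman gain and $U_\tau=I-J_\tau M_\tau^{1/2}$. The Kalman error satisfies

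$$e_\tau=U_\tau(F_\tau e_{\tau-1}+w_\tau)-J_\tau v_\tau.$$

Let $V_r$ be the coefficient of $w_{t-r+1}$ in $e_t$. The last $r$ Kalman steps form a window estimator with transition $Z_r=V_rF_{t-r+1}$. By independence of the Gaussian variables,

$$P_t\succeq\sum_{r=1}^RV_rQ_{t-r+1}V_r'\succeq\frac{b_0}a\sum_{r=1}^RZ_rZ_r'.$$

The noise of this window estimator is independent of $e_{t-r}$, so its covariance is at most $P_t$. Apply (10) and sum over $r$. ∎

**Lemma A.4.** *Let Assumptions II.1–II.3 hold and let $(R,K,\rho)$ be admissible. Let $W\succeq0$ be deterministic, $N\ge1$, and $N+R\le t\le T$. Then there is a chain ending at $t$, with deterministic window lengths and $N\le L_k<N+R$, such that*

$$\mathbb E\operatorname{tr}(W\Phi_j\Phi_j')\le\rho^{L_j}\operatorname{tr}W\qquad(0\le j\le k).$$

*Proof.* Suppose that $j$ windows have been chosen and $L_j<N$. Put $\tau=t-L_j\ge R$. The matrix $\Phi_j$ depends only on $M_{\tau+1},\dots,M_t$, and so is independent of $P_\tau$. Lemma A.3, Assumption II.3 and (3) give

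$$\sum_{r=1}^R\mathbb E\operatorname{tr}(W\Phi_jA_{\tau,r}A_{\tau,r}'\Phi_j')\le\sum_{r=1}^R\rho^r\,\mathbb E\operatorname{tr}(W\Phi_j\Phi_j').$$

For at least one $r$, the $r$-th term on the left is at most the $r$-th term on the right. Take that value as $r_{j+1}$. This choice involves only expectations, so it is deterministic. Stop when the total length first reaches $N$. ∎

*Proof of Theorem III.1.* Since $\rho\le1$, (3) implies $K\ge2\mu$. If $T<N+R$, then $\bar\lambda(P_T)\le a^T\mu+s_T\le x$ for every realization.

Otherwise apply Lemma A.4 with $W=I$ and $t=T$, and let $L=L_k$. Run the Kalman filter until time $T-L$, and the chain afterward. Optimality of the Kalman filter and Lemma A.2 give

$$P_T\preceq\Phi_kP_{T-L}\Phi_k'+xI. \tag{12}$$

Hence $(\bar\lambda(P_T)-x)_+\le\operatorname{tr}(\Phi_kP_{T-L}\Phi_k')$. Since $\Phi_k$ and $P_{T-L}$ are independent, the expectation of this trace is at most $\mu\,\mathbb E\operatorname{tr}(\Phi_k\Phi_k')\le n\mu\rho^N$. ∎

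### B. Proofs of Theorem III.2 and the Corollaries

*Proof of Corollary III.1.* Put $u=1+\mu/b_0$, and take

$$\rho=1-\frac1{3u},\qquad R=\lceil3u\rceil,\qquad K=36bu.$$

Then $R\le3u+1\le4u$ and $\mu+s_R\le4bu$. The right side of (3) is at most $u-1+8u/9$. The left side equals $(3u-1)(1-\rho^R)\ge(3u-1)(1-1/e)$, which is larger. So the triple is admissible.

With $N=\lceil3u\ln(n/\delta)\rceil$, Theorem III.1 and Markov's inequality give $\Pr\{\bar\lambda(P_T)>x+\mu\}\le n\rho^N\le\delta$. Finally,

$$x+\mu\le2b(N+R)+2K+\mu\le bu\big(6\ln(n/\delta)+82\big).\qquad∎$$

*Proof of Theorem III.2.* Implied constants depend only on $a,b_0,b,\mu$. Let $\theta=aq<1$ and $\kappa=\theta/(1-\theta)=a\mu/b_0$. For $0<\varepsilon<\min\{1,1/\theta-1\}$, take

$$\rho=(1+\varepsilon)\theta,\qquad R=\Big\lceil\frac{\ln(4/\varepsilon)}{\ln(1/\theta)}\Big\rceil,\qquad K=\frac{4R(\mu+s_R)}{\kappa\varepsilon}.$$

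This triple has $\rho<1$. It is admissible because

$$\sum_{r=1}^R\rho^r\ge(1+\varepsilon)\kappa(1-\theta^R)\ge(1+\varepsilon)(1-\varepsilon/4)\kappa\ge(1+\varepsilon/2)\kappa.$$

For large $N$, we apply Theorem III.1 with $N-R-D$ in place of $N$. We choose $\varepsilon$ and $D$ so that the resulting level $x$ is at most $s_N$.

If $a=1$, take $\varepsilon=g(N)/N$. Then $R=O(\ln N)$ and $K=O(N^{1/3}(\ln N)^{4/3})$. The choice

$$D=\big\lceil(2\sqrt{bNK}+K)/b\big\rceil=O(g(N))$$

gives $x=(\sqrt{b(N-D)}+\sqrt K)^2\le bN=s_N$.

If $a>1$, take $\varepsilon=1/N$. Then $R=O(\ln N)$ and $K\le N^{O(1)}$. Since $x\le2\big(b/(a-1)+K\big)a^{N-D}$, some positive integer $D=O(\ln N)$ gives $x\le ba^{N-1}\le s_N$.

In both cases, $N-R-D\ge1$ for large $N$, and

$$\rho^{N-R-D}\le\theta^N\theta^{-R-D}e^{\varepsilon N}\le\theta^Ne^{O(g(N))}.$$

This proves (4) for large $N$. The remaining values, including $N=0$, follow from (1) after increasing $C$. Since $s_N-s_{N-1}=ba^{N-1}$, Markov's inequality and (4) at $N-1$ give (5), after increasing $C$ again.

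For (6), take $F_t=\sqrt a\,I$, $Q_t=b_0I$, $P_0=0$ and $M_t=\sigma^{-2}\operatorname{diag}(\gamma_{1,t},\dots,\gamma_{n,t})$, where $0<\sigma^2<\mu$. Let the $\gamma_{i,t}$ be independent Bernoulli variables that vanish with probability

$$q_\sigma=\frac{\mu-\sigma^2}{a\mu+b_0}.$$

The covariance is diagonal. Since $q_\sigma(a\mu+b_0)+\sigma^2=\mu$, Assumption II.3 follows by induction. A coordinate that misses its last $N$ measurements has variance at least $(b_0/b)s_N$, and some coordinate does so with probability $1-(1-q_\sigma^N)^n$. Let $\sigma\to0$. The last inequality in (6) follows from $1-e^{-y}\ge\frac12\min\{1,y\}$. ∎

*Proof of Corollary III.2.* Put $N_0=\ln n/\ln(1/q)$.

(i) Take $N=\lceil N_0+3Cg(N_0)/\ln(1/q)\rceil$. For large $n$, we have $N\le2N_0$ and hence $g(N)\le3g(N_0)$. Then (4) gives $\Lambda_n\le bN+\mu$, which is the upper bound.

For the diagonal system above, summing the tail probabilities of the longest final run of misses gives

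$$\liminf_{T\to\infty}\mathbb E[\bar\lambda(P_T)]\ge b_0\sum_{N\ge1}\big(1-(1-q_\sigma^N)^n\big)\ge b_0\Big(\frac{\ln n}{\ln(1/q_\sigma)}-1\Big). \tag{13}$$

Indeed, the summand is decreasing and at most one, and its integral over $[0,\infty)$ is $(1+\frac12+\dots+\frac1n)/\ln(1/q_\sigma)$. Let $\sigma\to0$.

(ii) We have $a^{N_0}=n^\beta$. With $N=\lceil N_0\rceil$, (4) gives

$$\Lambda_n\le a^N\Big(\frac b{a-1}+\mu(N+1)^C\Big).$$

With $N=\lfloor N_0\rfloor\ge1$, (6) gives $\Lambda_n\ge\frac12b_0a^{N-1}$. ∎

### C. Proof of Theorem III.3

We change coordinates so that the last $N$ steps are nonexpanding. We then use Lemma A.1 to carry the decay given by Lemma A.4 into the new coordinates. Constants depend only on $a,d,b_0,b,\mu$.

It suffices to prove that, for all integers $N\ge1$,

$$\mathbb E\big[(\bar\lambda(P_T)-CN^{d+1})_+\big]\le Cne^{-cN}. \tag{14}$$

Markov's inequality then gives the tail bound, and $N=\lceil c^{-1}\ln2n\rceil$ gives the bound on the mean. By (1), we may assume that $N$ is large. Put $h=aN^d$. If $T<N$, then $\bar\lambda(P_T)\le h(\mu+bN)$ for every realization, so assume $T\ge N$.

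*Step 1: Noise of a chain.* Fix an admissible triple $(R,K,\rho)$ with $\rho<1$, independent of $N$; Appendix B provides one. By (9), each $\omega_j-B_{*,j}\nu_j$ in (11) has covariance at most $2(s_R+Ka^R)I$. Thus the chain of Lemma A.4 also satisfies

$$\mathbb E\operatorname{tr}(W\operatorname{Cov}\eta)\le C_1\operatorname{tr}W,\qquad C_1=\frac{2(s_R+Ka^R)}{1-\rho}. \tag{15}$$

*Step 2: New coordinates.* Write $\Psi_{\tau,t}=F_\tau\cdots F_{t+1}$, with $\Psi_{t,t}=I$. For $T-N\le t\le T$, define

$$D_t=\Psi_{T,t}'\Psi_{T,t}+\frac1N\sum_{\tau=t}^T\Psi_{\tau,t}'\Psi_{\tau,t}.$$

Then

$$\tfrac1NI\preceq D_t\preceq3hI,\qquad D_{t-1}=F_t'D_tF_t+\tfrac1NI,\qquad D_T=\big(1+\tfrac1N\big)I.$$

In the coordinates $\tilde x_t=D_t^{1/2}x_t$, the transition matrices have norm at most one and the process noise covariances are at most $3hbI$. Also $\mathbb E[\tilde P_t]\preceq3h\mu I$ and $\tilde P_T\succeq P_T$. Lemmas A.1 and A.2 hold for arbitrary measurement matrices and use only the upper bounds in Assumption II.1. They therefore apply in these coordinates, where we use the damping parameter $\tilde K=hN$.

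*Step 3: One window.* Let $N_1=\lceil\ln(hN^2)/\ln(1/\rho)\rceil$ and $N_2=N_1+R=O(\ln N)$. Take a time $t$ with $T-N+N_2\le t\le T$ and a deterministic $\tilde W\succeq0$. Set $W=D_t^{1/2}\tilde WD_t^{1/2}$, so that $\operatorname{tr}W\le3h\operatorname{tr}\tilde W$.

Lemma A.4, applied in the original coordinates with $N_1$ in place of $N$, gives an estimator on a window $(t-L,t]$ with $N_1\le L<N_2$. Let $\Phi$ be its transition and $\eta$ its noise. In the new coordinates these become $D_t^{1/2}\Phi D_{t-L}^{-1/2}$ and $D_t^{1/2}\eta$. The growth hypothesis gives $\operatorname{Cov}\omega\preceq abN_2^{d+1}I$ on this window.

Let $\tilde A$ be the transition of the single damped estimator on $(t-L,t]$ in the new coordinates. By (10) and (15), for large $N$,

$$\begin{aligned}\mathbb E\operatorname{tr}(\tilde W\tilde A\tilde A')&\le\Big(N\rho^{N_1}+\frac{2(C_1+abN_2^{d+1})}{hN}\Big)\operatorname{tr}W\\&\le\frac{3+6C_1+6abN_2^{d+1}}N\operatorname{tr}\tilde W\ \le\ N^{-1/2}\operatorname{tr}\tilde W.\end{aligned}$$

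*Step 4: Iteration.* Starting at $T$, apply Step 3 backward $k=\lfloor N/N_2\rfloor$ times. After $j$ windows, use $\tilde W=\mathbb E[\tilde\Phi_j'\tilde\Phi_j]$, where $\tilde\Phi_j$ is the product of the transitions $\tilde A$ chosen so far. The windows are deterministic and disjoint, so their transitions are independent. Therefore

$$\mathbb E\operatorname{tr}(\tilde\Phi_k\tilde\Phi_k')\le nN^{-k/2}\le ne^{-2cN}$$

for some $c>0$. The chain has length at most $N$. By Lemma A.2, its noise covariance is at most $(\sqrt{3hbN}+\sqrt{hN})^2I\preceq CN^{d+1}I$. The comparison (12), made in the new coordinates, bounds the left side of (14) by $3h\mu ne^{-2cN}\le Cne^{-cN}$. ∎

### D. Proof of Theorem III.4

We use three facts about symmetric matrices. The logarithm is operator monotone. The function $\operatorname{tr}\exp$ is monotone in the semidefinite order. By Lieb's theorem [14, Theorem 6], $X\mapsto\operatorname{tr}\exp(H+\log X)$ is concave on positive definite matrices for every symmetric $H$. The use of Lieb's theorem for independent matrices follows Tropp [15].

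Let $f_M(X)=\alpha^2(X^{-1}+M)^{-1}+Q$. This map is monotone, and $\Pi_{t+1}=f_{M_t}(\Pi_t)\preceq\Pi_t+Q$. If $\Pi_t\preceq kX$ and $1\le r\le k$, then

$$\Pi_{t+r}\preceq\alpha^2(k^{-1}X^{-1}+M_t)^{-1}+kQ\preceq k\,f_{M_t}(X). \tag{16}$$

For $i=1,\dots,k$, let $\tau_1<\dots<\tau_j$ be the elements of $\{1,\dots,T-1\}$ congruent to $i$ modulo $k$. The list may be empty. Put $\tau_{j+1}=T$. Then $\tau_1\le k$ and consecutive gaps are at most $k$. Since $\Pi_{\tau_1}\preceq\Pi_1+(k-1)Q\preceq k\Pi_1$, repeated use of (16) gives

$$\Pi_T\preceq kX_i,\qquad X_i:=f_{M_{\tau_j}}\circ\dots\circ f_{M_{\tau_1}}(\Pi_1).$$

The matrices $X_1,\dots,X_k$ depend on disjoint sets of times, so they are independent. Each has the distribution of some $\Pi_t$ with $t\le T$, and hence $\mathbb E[X_i]\preceq\Sigma$.

Conjugate the $k$ inequalities by $B$, take logarithms and add. Monotonicity of $\operatorname{tr}\exp$ gives

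$$\operatorname{tr}\big[(B\Pi_TB')^k\big]\le k^k\operatorname{tr}\exp\sum_{i=1}^k\log(BX_iB').$$

Apply Lieb's theorem and Jensen's inequality to one $X_i$ at a time. The expectation of the last trace is then at most

$$\operatorname{tr}\exp\sum_{i=1}^k\log(B\,\mathbb E[X_i]B')\le\operatorname{tr}\big[(B\Sigma B')^k\big].$$

This proves (7).

With $B=\Sigma^{-1/2}$, Markov's inequality gives $\Pr\{\Pi_T\not\preceq ek\Sigma\}\le ne^{-k}$, and we take $k=\lceil\ln(n/\delta)\rceil$. With $B=I$, we obtain $\mathbb E[\bar\lambda(\Pi_T)]\le kn^{1/k}\bar\lambda(\Sigma)$, and we take $k=\lceil\ln n\rceil$.

If $P_0=0$, then $\Pi_2\succeq Q=\Pi_1$. Thus $\Pi_{t+1}\succeq f_{M_t}\circ\dots\circ f_{M_2}(\Pi_1)$, which has the distribution of $\Pi_t$. The means are nondecreasing, so $\Sigma=\mathbb E[\Pi_T]$ is allowed.

Finally, the diagonal system of Appendix B with $a=1$ and $b_0=b$ admits $\Sigma=(\mu+b)I$. By (13), the supremum of $\mathbb E[\bar\lambda(\Pi_T)]$ over $T$ and $\sigma$ is at least $b\ln n/\ln(1+b/\mu)\ge\mu\ln n$. Letting $b/\mu\to0$ shows that the factor must be at least $\ln n$. ∎

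### E. Proof of Lemma IV.1

For $X\succ0$, the matrix $(X^{-1}+M)^{-1}$ is the semidefinite minimum over gains $J$ of

$$(I-JM^{1/2})X(I-JM^{1/2})'+JJ'.$$

It is therefore monotone and concave in $X$. If $\mathbb E[P_{t-1}]\preceq\mu_{t-1}I$, then $\mathbb E[\Pi_t]\preceq(a\mu_{t-1}+b)I$. Since $\Pi_t$ is independent of $M_t$, Jensen's inequality conditional on $M_t$ gives $\mathbb E[P_t]\preceq\mu_tI$.

The inequality $\mu_t\le\ell_t$ follows by induction from monotonicity of the recursions and convexity of $\bar\lambda$. ∎
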